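# Conditional permutation importance for random forests: collapse, and a sharp condition for consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional permutation importance (CPI) of Strobl et al. (2008) is a standard way to rank dependent covariates with a random forest. It permutes a covariate within the cells of a grid formed by the split thresholds of each tree. To our knowledge, the limit of this procedure has remained unknown. We show that it is inconsistent. For fully grown trees with the usual regularity of splits, and at least two conditioning covariates, the CPI tends to zero for every regression function and every splitting criterion. With enough conditioning covariates, it is exactly zero with probability tending to one. This already happens for unmodified CART splits in a linear model. For consistent trees with shrinking leaves, we then give a necessary and sufficient condition for the CPI to reach its intended target. With $q$ conditioning covariates, trees with $o(n^{1/q})$ leaves meet the condition, and this order cannot be improved. Finally, we prove that a coarser grid restores consistency whenever the forest is consistent.

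**Keywords:** Conditional permutation; Consistency; Random forests; Total Sobol index; Variable importance

## 1 Introduction

Breiman (2001) measures the importance of a covariate by the loss of accuracy that follows a random permutation of its values. When covariates are dependent, the permutation also destroys their joint distribution, and the resulting rankings can be misleading. Strobl et al. (2008) therefore proposed to permute only among observations that have similar values of the other covariates. Similarity is read from the tree itself: each split threshold is extended across the whole space, and the permutation acts within the cells of the resulting grid. The method is distributed in the R packages `party` and `permimp`, and is widely used.

The difficulty is that a tree with $t$ leaves can generate of the order of $t^q$ cells in $q$ conditioning covariates, and an observation alone in its cell is never permuted. Counting cells does not settle what happens, since the thresholds depend on the data and could cluster, leaving most observations in a few large cells. We prove that they spread out, and determine the consequences. First, we review the available theory. Second, we establish the collapse of the CPI and the exact condition for its consistency. Finally, we show that changing the grid repairs the method. All proofs are in the Supplementary Material.

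## 2 Context and Objectives

### 2.1 Permutation Importance under Dependence

The unconditional permutation importance has a developed theory. Ramosaj and Pauly (2019) study its asymptotic unbiasedness, and Föge et al. (2024) prove a central limit theorem. Bénard et al. (2022) identify its limits under dependence and show that they differ from the total Sobol index. They also estimate this index consistently by projecting tree partitions, for trees with at most logarithmically many leaves.

Conditional permutations have been analyzed when the conditional distribution of the covariate is known, or learned by a separate model (Hooker et al., 2021; Watson and Wright, 2021; Chamma et al., 2023). In that setting, Reyero Lobo et al. (2025) relate the importance to the total Sobol index and establish a double robustness property. Molnar et al. (2024) permute within separately learned subgroups. Local permutation tests use bins chosen by the statistician (Kim et al., 2022; Chen et al., 2026). None of these results covers the original CPI, whose bins are a by-product of the tree.

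### 2.2 The Consistency Question

Strobl et al. (2008) noted that their grid may have sparsely populated cells. They viewed this as a source of extra variability, and considered over-conditioning harmless in principle. Later studies, including the examination of the conditioning scheme by Debeer and Strobl (2020), rely on simulations. We ask whether the CPI converges to the importance defined by exact conditional resampling, and for which trees.

## 3 CPI Theoretical Limitations

### 3.1 CPI Definition

**Assumption 1.** *The sample consists of $n$ independent copies of $(X,Y)$, where $|Y|\le1$ and $X\in[0,1]^p$ has a density bounded between two constants $0<c_1\le c_2$. Each tree uses $a_n$ observations drawn without replacement, where $n^{2/3}\le a_n\le(1-\rho)n$ for a fixed $\rho>0$.*

We write $\mu$ for the distribution of $X$ and $m(x)=\mathbb E(Y\mid X=x)$. A tree $m_n(\cdot,\Theta)$ is built from its in-bag sample with splits of the form $x^{(l)}\le z$, and takes values in $[-1,1]$. The forest $m_{M,n}$ averages $M$ trees with independent, identically distributed randomizations $\Theta_1,\dots,\Theta_M$. The number $M$ may depend on $n$. Each tree has $r=n-a_n$ out-of-bag observations.

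Fix a covariate $j$ and a set $S$ of $q$ other covariates. For $l\in S$, the thresholds of all the splits along $l$ divide $[0,1]$ into intervals. The products of these intervals form the *grid* $\mathcal G_n(\Theta)$, a partition of $[0,1]^S$. For a cell $G$, we set $\mu(G)=\mathbb P(X^{(S)}\in G)$.

Consider a function $T$, a finite partition $\mathcal G$ of $[0,1]^S$, and $r$ observations. Draw a permutation $\pi$ uniformly among those that keep every observation in its cell. Let $X_{i,\pi}$ be the vector $X_i$ with its $j$-th component replaced by $X^{(j)}_{\pi(i)}$, and set
$$
\widehat I(T,\mathcal G)=\frac1r\sum_{i=1}^r\Big[\{Y_i-T(X_{i,\pi})\}^2-\{Y_i-T(X_i)\}^2\Big].
$$

**Definition 1 (CPI).** *With each term computed on the out-of-bag sample of its tree,*
$$
\widehat{\mathrm{CPI}}_{M,n}=\frac1M\sum_{b=1}^M\widehat I\{m_n(\cdot,\Theta_b),\mathcal G_n(\Theta_b)\}.
$$

To define the target, let $X^\star$ be the vector $X$ with its $j$-th component redrawn from its conditional distribution given $X^{(S)}$, conditionally independently of $(X,Y)$. Then
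$$
v(x)=\mathbb E[\{m(X)-m(X^\star)\}^2\mid X=x],\qquad \mathrm{CPI}^\star=\mathbb E\,v(X).
$$
We call $S$ *sufficient* if $X^{(j)}$ is independent of $X^{(-j)}$ given $X^{(S)}$, as is the case when $S$ contains all the other covariates. For such a set, $\mathrm{CPI}^\star=2\,\mathbb E[\mathbb V\{m(X)\mid X^{(-j)}\}]$, which is twice the unnormalized total Sobol index.

Our analysis starts from a finite-sample formula. Let $G(X)$ be the cell containing $X^{(S)}$. Define $X_{\mathcal G}$ in the same way as $X^\star$, but conditioning only on $G(X)$.

**Proposition 1.** *Let $T:[0,1]^p\to[-1,1]$ and $\mathcal G$ be fixed, and let $|Y|\le1$. Then $\mathbb V\{\widehat I(T,\mathcal G)\}\le96/r$, and*
$$
\mathbb E\,\widehat I(T,\mathcal G)=\mathbb E\Big(w_r[\mu\{G(X)\}]\,\big[\{Y-T(X_{\mathcal G})\}^2-\{Y-T(X)\}^2\big]\Big),
$$
*where the weight satisfies*
$$
w_r(u)=1-\frac{1-(1-u)^r}{ru},\qquad \frac1{1+ru}\le1-w_r(u)\le\frac1{ru}.\tag{3.1}
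$$

The weight is the probability that an observation is moved by the permutation. It is governed by the *occupancy*
$$
\nu_n=n\,\mu\{G_n(X,\Theta)\},
$$
where $G_n(X,\Theta)$ is the grid cell of a new observation $X$. An observation alone in its cell contributes zero to the CPI, and any contribution is at most $4$ in absolute value. Hence, for every forest,
$$
\mathbb E\,|\widehat{\mathrm{CPI}}_{M,n}|\le4\,\mathbb E\min(1,\nu_n).\tag{3.2}
$$

### 3.2 CPI Collapse

The next assumption leaves the splitting criterion free. In particular, splits may use the responses in any way.

**Assumption 2.** *Each split is a function of the in-bag sample, the current node, and a random seed drawn independently at that node. There are $\gamma,\delta\in(0,1)$, $k_n\ge1$, and disjoint nonempty sets $I_1,\dots,I_g\subset S$ with the following properties. Every node with more than $k_n$ in-bag points is split, and each child receives at least a fraction $\gamma$ of them. For each $h\le g$, the split of such a node is along a covariate of $I_h$ with probability at least $\delta$ over the seed.*

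When the sets $I_h$ are single covariates, these are the regularity conditions of Meinshausen (2006) and Wager and Athey (2018). Larger sets accommodate the usual draw of `mtry` candidates, since all candidates fall in a given set of that size with positive probability. We write
$$
\kappa=\frac{\log(1/\delta)}{\log\{1/(1-\gamma)\}}.
$$

We first consider fully grown trees, with either of the two common placements of thresholds.

**Assumption 3.** *The node size $k_n=K$ is a fixed integer, $g\ge2$, and $I_1,I_2$ are singletons. When a split falls between two consecutive values $x<x'$ in a node, its threshold is always $(x+x')/2$, or always $x$.*

**Theorem 1.** *Under Assumptions 1, 2, and 3, for any number of trees,*
$$
\widehat{\mathrm{CPI}}_{M,n}\overset{\mathbb L^1}{\longrightarrow}0.
$$

Two conditioning covariates thus erase the importance of any covariate, however strong its effect. The proof shows that, along each of them, the grid has spacing at most $(\log n)^C/a_n$ outside a set of vanishing length.

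One might hope to correct this by rescaling the CPI. The next result shows that no rescaling can work when the conditioning set is large. It allows any node size and any placement of thresholds.

**Theorem 2.** *Under Assumptions 1 and 2, there is a constant $C$, depending only on $p,c_1,c_2,\gamma,\delta$, such that for all large $n$,*
$$
\mathbb P\big(\widehat{\mathrm{CPI}}_{M,n}\ne0\big)\le C\,M\,n^2\Big(\frac{k_n\log n}{a_n}\Big)^{g/(2+\kappa)}.
$$

If $g=p-1$ and $\delta$ is of order $1/p$, the exponent is of order $p/\log p$. Suppose that $a_n/k_n\ge n^\tau$ for some $\tau>0$, and that $M\le n$. For all sufficiently large fixed $p$, the CPI is then exactly zero with probability tending to one.

Theorem 2 also applies to the original CART splits, because the large nodes of a CART tree can be balanced without any constraint being imposed.

**Corollary 1.** *Fix `mtry`. There is $p_0$ such that the following holds for every $p\ge p_0$. Let $X$ be uniform on $[0,1]^p$ and $Y=(2p)^{-1}\sum_lX^{(l)}+\varepsilon$, where $\varepsilon$ is centered, independent of $X$, and bounded by $1/2$. Grow $M\le n$ unmodified CART trees with `mtry` random candidates per node, node size at most $a_n^{6/7}$, and $a_n$ as in Assumption 1. If $S$ contains all covariates but $j$, then*
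$$
\mathbb P\big(\widehat{\mathrm{CPI}}_{M,n}=0\big)\longrightarrow1,\qquad\text{whereas}\qquad \mathrm{CPI}^\star=\frac1{24p^2}.
$$

### 3.3 CPI Consistency Threshold

We now ask when the CPI is consistent, given that the trees are accurate.

**Assumption 4.** *We have $\mathbb E[\{m_n(X,\Theta)-m(X)\}^2]\to0$, and the diameter of the leaf containing $X$ tends to zero in probability.*

**Theorem 3.** *Under Assumptions 1 and 4, $\widehat{\mathrm{CPI}}_{M,n}\to\mathrm{CPI}^\star$ in $\mathbb L^1$ if and only if*
$$
\mathbb P\{\nu_n\le A,\ v(X)>0\}\longrightarrow0\quad\text{for every }A>0.\tag{3.3}
$$
*Condition (3.3) holds whenever the number of leaves $t_n$ satisfies $t_n^q/n\to0$ in probability.*

The order $n^{1/q}$ cannot be improved, as Mondrian trees show. In a Mondrian tree (Roy and Teh, 2009), each side of each cell is cut at a rate equal to its length, at a uniform position, until a lifetime $\lambda_n$. The expected number of leaves is $(1+\lambda_n)^p$.

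**Theorem 4.** *Let Assumption 1 hold, with $q\ge1$ and $\mathrm{CPI}^\star>0$. Consider Mondrian trees with $\lambda_n\to\infty$ and $\lambda_n^p/a_n\to0$. Then*

*(i) $\widehat{\mathrm{CPI}}_{M,n}\to\mathrm{CPI}^\star$ in $\mathbb L^1$ if and only if $\lambda_n^{pq}/n\to0$;*

*(ii) $\widehat{\mathrm{CPI}}_{M,n}\to0$ in $\mathbb L^1$ if $\lambda_n^{pq}/n\to\infty$.*

For $a_n$ proportional to $n$, the lifetime $\lambda_n=n^{1/(p+2)}$ is minimax optimal for Lipschitz regression (Mourtada et al., 2020). It falls under (ii) as soon as $q\ge2$. Optimal tuning for prediction therefore does not protect the CPI.

**Remark 1 (Rankings).** In practice, $S$ is often the set of covariates correlated with $X^{(j)}$. Suppose that $X^{(1)}$ is conditioned on two companions, and that $X^{(4)}$ is independent of the others and conditioned on none. For the optimally tuned Mondrian forest, the CPI of $X^{(1)}$ tends to zero by Theorem 4. The CPI of $X^{(4)}$ tends to its target by Theorem 3. An arbitrarily weak nonzero effect of $X^{(4)}$ thus eventually outranks $X^{(1)}$.

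**Remark 2 (Scope).** These results are asymptotic in $n$ with $p$ fixed, and the value of $p_0$ given by our proof is large. We do not prove Theorem 1 without the regularity of splits. For unconstrained CART, we establish collapse only in the setting of Corollary 1.

## 4 Coarsened CPI

The collapse comes from the grid, so it can be removed without changing the trees. Let $\mathcal R_n$ divide each conditioning covariate into $b_n$ equal intervals. This is a simple instance of permutation within subgroups (Molnar et al., 2024).

**Definition 2 (Coarsened CPI).** *The estimate $\widehat{\mathrm{CPI}}{}^{\,c}_{M,n}$ is obtained from Definition 1 by replacing every grid $\mathcal G_n(\Theta_b)$ with $\mathcal R_n$.*

**Theorem 5.** *Let Assumption 1 hold, let $S$ be sufficient, and let $b_n\to\infty$ with $b_n^q/n\to0$. Then, for any forest,*
$$
\mathbb E\,\big|\widehat{\mathrm{CPI}}{}^{\,c}_{M,n}-\mathrm{CPI}^\star\big|\le\Big(2\,\mathrm{CPI}^\star\;\mathbb E[\{m_{M,n}(X)-m(X)\}^2]\Big)^{1/2}+o(1).
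$$

Although the estimate is computed tree by tree, only the error of the forest appears. Individual trees may therefore be fully grown and inconsistent. Moreover, a covariate with $\mathrm{CPI}^\star=0$ receives a vanishing importance whatever the forest, in line with the double robustness found by Reyero Lobo et al. (2025) for learned conditional samplers.

---

# Supplementary Material

We write $a=a_n$. The positive constants $c$ and $C$ do not depend on $n$ and may change from line to line.

We use the bounded differences inequalities (Boucheron et al., 2013). If $U$ is a function of $N$ independent variables, and changing one of them changes $U$ by at most $d$, then
$$
\mathbb V(U)\le Nd^2/4,\qquad \mathbb P(U\le\mathbb EU-x)\le\exp\{-2x^2/(Nd^2)\}.
$$

## 1 Proof of Proposition 1

Let $N_G$ be the number of observations in the cell $G$, and $F_G$ the number of fixed points of $\pi$ among them. Set
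$$
\Delta_G=\mathbb E\big[\{Y-T(X_{\mathcal G})\}^2-\{Y-T(X)\}^2\mid X^{(S)}\in G\big]\in[-4,4].
$$

We decompose the variance in three steps. First, condition on $\pi$ and on the cell of each observation. The observations remain independent, and each enters at most two terms of $\widehat I$, so it changes $\widehat I$ by at most $16/r$. The conditional variance is therefore at most $64/r$. The conditional mean is $r^{-1}\sum_G(N_G-F_G)\Delta_G$.

Second, condition only on the cells. For the at most $r$ nonempty cells, the variables $F_G$ are independent, with mean one and variance at most one. This step adds at most $16/r$ to the variance, and gives the conditional mean $r^{-1}\sum_G(N_G-1)_+\Delta_G$.

Third, this last quantity changes by at most $8/r$ when one observation changes cell, so its variance is at most $16/r$. The three contributions sum to $96/r$.

The formula for the mean follows from $\mathbb E(N_G-1)_+=r\mu(G)\,w_r\{\mu(G)\}$. The upper bound in (3.1) is immediate. The lower bound is Jensen's inequality, since $1-w_r(u)=\mathbb E\{1/(1+Z)\}$ for $Z$ binomial with parameters $r-1$ and $u$. ∎

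## 2 Proof of the CPI Collapse

### 2.1 Intermediate Results

For $k_n<s<a$, call *$s$-node* a node with at most $s$ in-bag points whose parent has more than $s$. Under Assumption 2, the $s$-nodes partition the cube. Each has at least $\gamma s$ points, so there are at most $a/(\gamma s)$ of them.

The first lemma shows that a splitting rule cannot protect many groups of points from a given set of directions.

**Lemma 1.** *Let Assumption 2 hold, and let $I$ be one of the sets $I_h$. Condition on the in-bag sample and on the tree down to its $s$-nodes. Suppose that $N$ of the $s$-nodes each contain a designated group of more than $k_n$ points. With probability at least*
$$
1-\exp\{-N\delta(k_n/s)^\kappa\},
$$
*at least one of these groups is first separated by a split along a covariate of $I$.*

Under Assumption 3, a sequence $x_0<\dots<x_K$ has $K$ *candidate thresholds*, one for each consecutive pair.

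**Lemma 2.** *For all $K\ge1$ and $\phi>0$, there is $c>0$ with the following property. If $E\subset[0,1]$ has length at least $\phi$, then the sequences $0<x_0<\dots<x_K<1$ whose candidate thresholds all lie in $E$ form a set of Lebesgue measure at least $c$.*

Fix a covariate $l$. An *$E$-run* in a node is a group of $K+1$ in-bag points that are consecutive along $l$ within the node, and whose candidate thresholds all lie in $E$. The points of a run stay consecutive in any descendant that contains them all. Hence, if a run is first separated by a split along $l$, the threshold of that split belongs to $E$.

**Lemma 3.** *Let Assumptions 1, 2, and 3 hold, and fix $\epsilon>0$. Set $s=\log^2a$ and $L=\lceil a\,s^{-2-\kappa}\rceil$. Divide $[0,1]$ into $L$ equal windows, and let $\mathcal E$ be the family of unions of windows with total length at least $\epsilon$. There is $c>0$ such that, with probability tending to one, for every $E\in\mathcal E$, at least $ca/s$ of the $s$-nodes contain an $E$-run.*

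### 2.2 Proof of Theorem 1

Let $\{l\}$ be $I_1$ or $I_2$. Fix $\epsilon>0$, and work on the event of Lemma 3. For each $E\in\mathcal E$, apply Lemma 1 with one $E$-run designated in every $s$-node that has one. Since $\mathcal E$ has at most $2^L$ elements, the conditional probability that some $E\in\mathcal E$ contains no threshold along $l$ is at most
$$
2^L\exp(-c\,a\,s^{-1-\kappa})\longrightarrow0.
$$
Thus, with probability tending to one, the windows without a threshold have total length less than $\epsilon$.

If a window has two neighbors that both contain a threshold, its points lie in grid intervals of length at most $3/L$. The remaining points form a set of length at most $2\epsilon+2/L$. The density of $X^{(l)}$ is at most $c_2$, and $\epsilon$ is arbitrary. The grid interval containing $X^{(l)}$ therefore has length at most $3/L$ with probability tending to one.

Applying this to both $I_1$ and $I_2$, we obtain $\nu_n\le9c_2n/L^2$ with probability tending to one. Since $a\ge n^{2/3}$, this bound tends to zero, and (3.2) concludes the proof. ∎

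### 2.3 Proof of Theorem 2

Set $t=a/k_n$ and $u=(A\log n/t)^{1/(2+\kappa)}$, for a large constant $A$. We may assume $u\le1$, since the bound is otherwise trivial for $C$ large enough. As $t\le n$, we have $u\ge n^{-1/2}$. Let $s=4k_n/(\gamma c_1u)$. Since $tu\ge A\log n$, we have $k_n<s<a$ for large $n$.

Fix one set $I=I_h$, and an open box $J\subset[0,1]^I$ with vertices in $n^{-1}\mathbb Z^I$ and volume at least $u$. Call an in-bag point *marked* if $X_i^{(I)}\in J$. By Chernoff's bound, at least $c_1au/2$ points are marked, except with probability $e^{-c_1au/8}$.

The $s$-nodes with at most $k_n$ marked points hold at most $k_na/(\gamma s)=c_1au/4$ marked points in total. The number of $s$-nodes with more than $k_n$ marked points is then at least
$$
\frac{c_1au}{4s}=c\,t\,u^2.
$$
In each of these nodes, designate the group of all its marked points.

A split along a covariate of $I$ that separates two marked points has a threshold that crosses $J$. By Lemma 1, the probability that no threshold crosses $J$ is at most
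$$
e^{-c_1au/8}+\exp(-c\,t\,u^{2+\kappa})\le2n^{-cA},
$$
where $c$ does not depend on $A$. There are at most $g(n+1)^{2p}$ pairs $(I,J)$. For $A$ large enough, all these boxes are crossed, except with probability $n^{-p}$.

For large $n$, any box of volume at least $2u$ in $[0,1]^I$ contains such a box $J$, since rounding inwards loses a volume of at most $2p/n\le u$. Hence the projection of every grid cell on every $I_h$ has volume less than $2u$. It follows that $\mu(G)\le c_2(2u)^g$ for all cells $G$.

The out-of-bag observations are independent of the tree. The probability that two of them share a cell is thus at most
$$
n^2c_2(2u)^g+n^{-p}\le Cn^2u^g.
$$
If no two share a cell, the tree contributes exactly zero. A union bound over the $M$ trees concludes the proof. ∎

### 2.4 Proof of Corollary 1

For a box $B$, let $\widehat N(B)=a^{-1}\sum_i\mathbf 1_{X_i\in B}$ and $\widehat H(B)=a^{-1}\sum_iY_i\mathbf 1_{X_i\in B}$, with sums over the in-bag sample. By the Vapnik–Chervonenkis inequality, with probability at least $1-n^{-2}$, both are within $\eta_n=C\sqrt{\log n/a}$ of their means, uniformly over boxes. We work on this event.

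CART maximizes the sum of $\widehat H^2/\widehat N$ over the two children. On the convex cone $\{|y|\le z\}$, the map $(y,z)\mapsto y^2/z$ has partial derivatives bounded by $2$ and $1$. The criterion is therefore within $6\eta_n$ of its population version.

Consider a node of volume $V$, split along a side of length $\ell\ge V$ at relative position $y$. Up to a term that depends only on the node, the population criterion is $V\ell^2y(1-y)/(16p^2)$. Comparing the selected split with the central split of the same side gives
$$
V^3(y-1/2)^2\le192\,p^2\eta_n.
$$
If the node has more than $k_n=a^{6/7}$ points, then $V\ge a^{-1/7}/2$ for large $n$. Thus $\eta_n/V^3\to0$ and $y\to1/2$, uniformly over such nodes. For large $n$, each child consequently receives at least a third of the points.

Choose $g=\lfloor(p-1)/\texttt{mtry}\rfloor$ disjoint subsets of $S$ of size `mtry`. Each is the set of candidates with probability at least $\delta=p^{-\texttt{mtry}}$. On our event, Assumption 2 therefore holds with $\gamma=1/3$.

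The proof of Theorem 2 uses Assumption 2 only conditionally on the in-bag sample. Its bound thus applies, with an additional term $Mn^{-2}$. For fixed `mtry`, $\kappa=O(\log p)$, so $g/(2+\kappa)\ge32$ for all large $p$. Since $a/k_n\ge n^{2/21}$ and $M\le n$, the bound tends to zero.

Finally, $\mathrm{CPI}^\star=2\,\mathbb V\{X^{(j)}/(2p)\}=1/(24p^2)$. ∎

### 2.5 Proofs of the Lemmas

**Proof of Lemma 1.** Let $h=\lceil\log(s/k_n)/\log\{1/(1-\gamma)\}\rceil$. As long as a group is intact, its node has more than $k_n$ points and is split. A node lying $h$ levels below an $s$-node has at most $(1-\gamma)^hs\le k_n$ points if all these splits are balanced. The group is therefore separated by one of the first $h$ splits on its path.

All the splits on this path, up to the separation, are along $I$ with probability at least $\delta^h\ge\delta(k_n/s)^\kappa$. The subtrees of different $s$-nodes use independent seeds, which gives the result. ∎

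**Proof of Lemma 2.** If thresholds are observed values, it suffices to take all $x_i$ in $E$. This gives a measure of at least $\phi^{K+1}/(K+1)!$.

For midpoints, we use a classical density increment argument. Let $R=2K+4$ and $D=(K+1)R$. Divide an interval in which $E$ has density at least $\phi$ into $D$ equal parts. If $E$ has density less than $\phi/2$ in one part, then its density in another part exceeds its density in the interval by at least $\phi/(2D)$. In that case, move to this part and repeat.

Starting from $[0,1]$, the procedure stops within $2D/\phi$ steps. It yields an interval of length at least $D^{-2D/\phi}$ such that $E$ has density at least $\phi/2$ in each of its $D$ parts. Rescale this interval to $[0,D]$.

Take $x_0\in[R/2,R/2+1]$ and $y_i\in E\cap[iR,iR+1]$ for $1\le i\le K$, and set $x_i=2y_i-x_{i-1}$. By induction,
$$
|x_i-(i+1/2)R-1/2|\le i+1/2.
$$
Hence $x_i\in(iR,(i+1)R)$. The sequence is increasing, and its consecutive midpoints are the $y_i$.

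The linear map $(x_0,y_1,\dots,y_K)\mapsto(x_0,\dots,x_K)$ has determinant $2^K$, so these sequences have measure at least $\phi^K$. Undoing the rescaling multiplies this measure by a factor bounded below in terms of $K$ and $\phi$. ∎

**Proof of Lemma 3.** The $s$-nodes depend on the data. We therefore prove a statement that is uniform over a finite family of approximating boxes, in the spirit of Wager and Walther (2015).

Call *lattice family* a collection of at most $a/(\gamma s)$ disjoint open boxes in the cube, with vertices in $a^{-2}\mathbb Z^p$ and total volume at least $1-2p/a$. The number of pairs made of a lattice family and a set $E\in\mathcal E$ is at most
$$
(a^2+1)^{2pa/(\gamma s)}\,2^L=e^{o(a)}.
$$

Fix such a pair. Cut each box along covariate $l$ into consecutive open slices of volume $1/a$, and discard the remainder. For large $a$, the slices cover a volume of at least $1-\epsilon/4$.

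Call a slice *rich* if the set $\{x:x^{(l)}\in E\}$ fills at least a fraction $\epsilon/2$ of it. This set has volume at least $\epsilon$. At most $\epsilon/4$ of that volume lies outside the slices, and at most $\epsilon/2$ lies in slices that are not rich. There are consequently at least $\epsilon a/4$ rich slices.

Call a slice *successful* if it contains exactly $K+1$ in-bag points, and their candidate thresholds along $l$ all lie in $E$. By Lemma 2 with $\phi=\epsilon/2$, a rich slice is successful with probability at least
$$
c\binom a{K+1}\Big(\frac{c_1}a\Big)^{K+1}\Big(1-\frac{c_2}a\Big)^a,
$$
which is bounded away from zero.

Changing one observation changes the number of successful slices by at most two. By the bounded differences inequality, there are at least $c'a$ successful slices, for some $c'>0$, except with probability $e^{-ca}$. By the union bound, this holds for all pairs simultaneously with probability tending to one.

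Next, consider the $pa^2$ strips $\{x:ia^{-2}\le x^{(l')}\le(i+1)a^{-2}\}$, for $l'\le p$ and $0\le i<a^2$. The probability that one of them contains three in-bag points is at most $pa^2\cdot a^3(c_2a^{-2})^3\to0$. We may therefore assume that each contains at most two.

Now replace each $s$-node by the largest open lattice box that it contains, possibly empty. Each node loses a volume of at most $2pa^{-2}$, so we obtain a lattice family. The points of a node that fall outside its box lie in at most $2p$ strips, so there are at most $4p$ of them.

A successful slice gives an $E$-run in its node, unless one of these outside points has its $l$-th component in the range of the slice. Each outside point spoils at most one slice in this way. In total, at most $4pa/(\gamma s)=o(a)$ slices are spoiled.

At least $c'a/2$ disjoint $E$-runs remain. An $s$-node contains at most $s$ of them, which proves the lemma. ∎

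## 3 Proof of the Consistency Results

### 3.1 Reduction to Exact Resampling

For a function $T$, define
$$
D(T)=\{m(X)-T(X^\star)\}^2-\{m(X)-T(X)\}^2.
$$

**Lemma 4.** *Let Assumption 1 hold. Let $T_n$, with values in $[-1,1]$, and the partition $\mathcal G_n$ be independent of the $r$ observations used in $\widehat I$. Suppose that the cell $G_n(X)$ has a diameter tending to zero in probability, and set $W_n=w_r[\mu\{G_n(X)\}]$. Then*
$$
\mathbb E\,\big|\widehat I(T_n,\mathcal G_n)-\mathbb E\{W_nD(T_n)\mid T_n,\mathcal G_n\}\big|\longrightarrow0.
$$

### 3.2 Proof of Theorem 3

We use two observations that Bénard et al. (2022) made for projected partitions and for unconditional permutations, respectively.

First, the grid cell of $X$ is contained in the projection on $S$ of the leaf of $X$. Its diameter thus tends to zero in probability, and Lemma 4 applies with $T_n=m_n(\cdot,\Theta)$.

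Second, the density of $X^\star$ is at most $c_2^2/c_1$, hence at most $(c_2/c_1)^2$ times the density of $X$. Consistency of the tree at $X$ therefore implies consistency at $X^\star$. Moreover,
$$
\big|D(T_n)-\{m(X)-m(X^\star)\}^2\big|\le4|T_n-m|(X^\star)+2|T_n-m|(X).
$$
Averaging over trees, we obtain $\mathbb E|\widehat{\mathrm{CPI}}_{M,n}-Q_n|\to0$, where
$$
Q_n=\frac1M\sum_{b=1}^M\int w_r[\mu\{G_n(x,\Theta_b)\}]\,v(x)\,\mu(dx).
$$

Since $Q_n\le\mathrm{CPI}^\star$,
$$
\mathbb E|Q_n-\mathrm{CPI}^\star|=\mathbb E\{(1-W_n)\,v(X)\}.
$$
Both factors are bounded. The right-hand side thus tends to zero if and only if $W_n\to1$ in probability on the event $\{v(X)>0\}$. By (3.1) and $\rho n\le r\le n$, this is equivalent to (3.3).

A tree with $t_n$ leaves has $t_n-1$ splits, so its grid has at most $t_n^q$ cells. By (3.1),
$$
\mathbb E(1-W_n\mid\mathcal G_n)\le\min(1,t_n^q/r),
$$
which gives the last statement. ∎

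### 3.3 Proof of Theorem 4

We use the following properties of a Mondrian tree with lifetime $\lambda$ (Roy and Teh, 2009; Mourtada et al., 2020).

(a) Its restriction to a box is a Mondrian process on that box.

(b) The sides of the leaf containing a fixed point are independent, each with mean length at most $2/\lambda$.

(c) The expected number of leaves is $(1+\lambda)^p$.

(d) The tree estimate built from $a$ observations with $\mathbb EY^2<\infty$ is $\mathbb L^2$-consistent if $\lambda\to\infty$ and $\lambda^p/a\to0$.

By (b) and (d), Assumption 4 holds. By (c) and Theorem 3, the CPI is consistent when $\lambda_n^{pq}/n\to0$.

For the other statements, write $\lambda=\lambda_n$. Fix $l\in S$ and an open interval $J\subset[0,1]$ of length $u$. Consider the restriction of the process to the slab $\{x:x^{(l)}\in J\}$.

Let $F$ be the event that the slab has no cut along $l$ at time $\lambda/2$. On $F$, it consists of $N$ cells whose cross-sections have volumes $V_1,\dots,V_N$ summing to one. The sum $\sum_iV_i^2$ is at least $1/N$, and it is the mean cross-section of the cell containing a uniform point of the slab. By (b),
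$$
\mathbb E(\mathbf 1_F/N)\le(4/\lambda)^{p-1}.
$$

By (a), after time $\lambda/2$ the first cut along $l$ in the slab arrives at rate at least $Nu$. Using $e^{-x}\le1/x$, we get
$$
\mathbb P(\text{no threshold along }l\text{ lies in }J)\le\mathbb E\big(\mathbf 1_F\,e^{-Nu\lambda/2}\big)\le\frac{4^p}{u\lambda^p}.
$$

If the grid interval containing a point $x$ is longer than $2u$, it contains $(x-u,x)$ or $(x,x+u)$. The interval containing $X^{(l)}$ therefore has length $O_{\mathbb P}(\lambda_n^{-p})$, and
$$
\nu_n=O_{\mathbb P}(n\lambda_n^{-pq}).
$$

Statement (ii) follows from (3.2). If $\lambda_n^{pq}/n$ does not tend to zero, then $\nu_n$ is bounded in probability along a subsequence. Since $\mathbb P\{v(X)>0\}>0$, condition (3.3) fails, which completes (i). ∎

### 3.4 Proof of Theorem 5

Lemma 4 applies to $\mathcal R_n$, and (3.1) gives $\mathbb E(1-W_n)\le b_n^q/r\to0$. As $|D(T_n)|\le4$, the contribution of a tree $T_n$ is $\mathbb E\{D(T_n)\mid T_n\}$, up to an error that vanishes in $\mathbb L^1$.

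Since $S$ is sufficient, $X$ and $X^\star$ are independent and identically distributed given $X^{(-j)}$. Let $h(X)=m(X)-\mathbb E\{m(X)\mid X^{(-j)}\}$. For any fixed $T$,
$$
\mathbb E\,D(T)=2\,\mathbb E[m(X)\{T(X)-T(X^\star)\}]=2\int hT\,d\mu.
$$
This expression is linear in $T$, so its average over the trees is $2\int h\,m_{M,n}\,d\mu$.

On the other hand, $\mathrm{CPI}^\star=2\int hm\,d\mu=2\int h^2d\mu$. The Cauchy–Schwarz inequality gives the stated bound. ∎

### 3.5 Proof of Lemma 4

By Proposition 1, $\widehat I(T_n,\mathcal G_n)$ is within $(96/r)^{1/2}$ in $\mathbb L^1$ of its conditional mean given $(T_n,\mathcal G_n)$.

Let $f(\cdot\mid z)$ and $f(\cdot\mid G)$ be the densities of $X^{(j)}$ given $X^{(S)}=z$ and given $X^{(S)}\in G$. Replacing $X_{\mathcal G_n}$ by $X^\star$ in the conditional mean causes an $\mathbb L^1$ error of at most $4e_n$, where
$$
e_n=\mathbb E\int_0^1\big|f\{x\mid G_n(X)\}-f(x\mid X^{(S)})\big|\,dx.
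$$
Since $X^\star$ is independent of $Y$ given $X$, the expression obtained after this replacement is $\mathbb E\{W_nD(T_n)\mid T_n,\mathcal G_n\}$.

It remains to show that $e_n\to0$. Fix $\epsilon>0$, and choose a continuous function $\tilde f$ on $[0,1]\times[0,1]^S$ such that
$$
\mathbb E\int_0^1|f(x\mid X^{(S)})-\tilde f(x,X^{(S)})|\,dx\le\epsilon.
$$
The density $f(x\mid G)$ is the conditional mean of $f(x\mid X^{(S)})$ on the cell $G$, and conditional expectation is a contraction in $\mathbb L^1$. If $\omega$ is the modulus of continuity of $\tilde f$, it follows that
$$
e_n\le2\epsilon+\mathbb E\,\omega\{\operatorname{diam}G_n(X)\}.
$$
The last term tends to zero by bounded convergence, and $\epsilon$ is arbitrary. ∎
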